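# Output Statistics of Random Binning: Tsallis Divergence for an Informed Eavesdropper with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence $X^n$ is binned at rate $R$. An eavesdropper knows the binning and observes $Z^n$, but can retain only a function of $Z^n$ of rate $\rho$. We ask when the bin index is uniform and independent of everything she can retain, in the Tsallis divergence $T_\alpha$. For every finite i.i.d. source, every $\alpha\in(1,\infty)$ and every $\rho\ge0$, we give a single-letter formula for the growth exponent of the divergence and show that random binning attains the best exponent. This determines the threshold rate, apart from one value of $\rho$ when $\alpha\le2$. The threshold is the smaller of a memory-constrained conditional Rényi entropy and a second quantity, which comes from an attack that uses the binning. The second can be arbitrarily small compared with the first, even with one bit of memory if $\alpha>2$. For $\alpha\le1$ and $H(X|Z)>0$, knowing the binning does not change the threshold. As an application, we derive secure rates for the wiretap channel with such an eavesdropper. Under a less noisy condition, and when the target output determines the input distribution, we prove a converse for all stochastic encoders.

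## I. Introduction

Whether a key counts as secret depends on the distance used to compare it with an ideal key. Total variation and KL divergence are the usual choices. The Tsallis divergence
$$T_\alpha(P\|Q)=\frac1{\alpha-1}\Big(\sum_xP(x)^\alpha Q(x)^{1-\alpha}-1\Big)$$
reduces to KL divergence at $\alpha=1$. For $\alpha>1$ it also penalizes rare observations that reveal a great deal.

The output statistics of random binning (OSRB) framework [1] shows that a random bin index of $X^n$ becomes uniform and independent of $Z^n$ in total variation when $R<H(X|Z)$. Kavian, Mojahedian, Yassaee, Mirmohseni and Aref [2] showed that under $T_\alpha$, $\alpha>1$, the threshold drops to
$$\tilde H_\alpha(X|Z)=\frac1{1-\alpha}\log\sum_zp(z)\sum_xp(x|z)^\alpha .$$
Related results on hashing and resolvability appear in [3]–[7]. In all of them the eavesdropper keeps the whole of $Z^n$.

Between the two thresholds, the divergence is large because of rare events. How much of $Z^n$ must an eavesdropper keep in order to see it? We let her choose a function $\varphi(Z^n)$ of rate $\rho$. She is *informed* if $\varphi$ may depend on the binning, and *blind* otherwise. The informed case is the relevant one for OSRB, since the binning is eventually fixed and published as a code.

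Watanabe and Oohama [8] related privacy amplification against bounded storage to source coding with a helper [9], [10], and Oohama and Santoso [11] developed this connection. These analyses use total variation or KL divergence, and average over the hash function with $\varphi$ held fixed. The order of choices matters: if $Z=X$, an informed eavesdropper simply stores part of the bin index. The maximal correlation secrecy of Li and El Gamal [12] does cover all functions of a ciphertext, and is close to our case $\alpha=2$, $\rho=0$.

We solve the informed problem for finite i.i.d. sources, with the exception of the single memory rate mentioned above. For $\alpha>1$ exactly two attacks matter. In the first, the eavesdropper quantizes $Z^n$ and ignores the binning. In the second, she selects some groups of bins in advance and records which group contains an unusually good explanation of $Z^n$. Both attacks work against every binning. Our main result is that, against a random binning, no function $\varphi$ has a better exponent than the better of these two.

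Section II gives the definitions and a sampling lemma. Section III introduces the conditional Rényi entropy under a memory constraint. Section IV contains the binning theorems, Section V treats the wiretap channel, and Section VI concludes.

## II. Preliminaries

### A. Notations and Definitions

Alphabets are finite, logarithms are natural, and $[t]^+=\max\{t,0\}$. The pmf $p(x,z)$ has positive marginals. We also write $p$ for its $n$-fold product, $q$ for the i.i.d. law of $Z^n$, and $p^U$ for a uniform pmf. In block arguments, $x,z,u$ denote sequences. For $E\subseteq\mathcal Z^n$, let $p(x|E)=\sum_{z\in E}p(x,z)/q(E)$.

The letter $Q$ denotes an auxiliary pmf with $Q_{XZ}\ll p$. If $Q$ is a joint type, its type classes are $\mathcal T_X$, $\mathcal T_{XZ}$, and so on. We use the standard estimates for types [13] and set $N_0=(n+1)^{|\mathcal X||\mathcal Z|}$. The symbol $\lesssim$ means inequality up to a factor polynomial in $n$, for all large $n$.

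Throughout, $R>0$, $\rho\ge0$, and
$$M=\lceil e^{nR}\rceil,\qquad J=\lceil 2e^{n\rho}\rceil,\qquad \kappa=\min\{1,\alpha-1\}.$$
The eavesdropper has $J$ memory states, so $\rho=0$ means one bit. Her computation is unrestricted.

**Definition 1 (Leakage).** For a joint law $P$ of $(B,Z^n)$ with $B\in[M]$, let
$$L_\alpha=\max_{\varphi:\mathcal Z^n\to[J]}T_\alpha\big(P_{B,\varphi(Z^n)}\,\big\|\,p^U\times(q\circ\varphi^{-1})\big).$$
For $\alpha>1$, put
$$S_\alpha=1+(\alpha-1)L_\alpha=\max_{\mathcal E}\;M^{\alpha-1}\sum_{E\in\mathcal E}\sum_bP(b,E)^\alpha q(E)^{1-\alpha},$$
where $\mathcal E$ ranges over partitions of $\mathcal Z^n$ into at most $J$ cells. We write $L_\alpha(\beta)$ and $S_\alpha(\beta)$ when the source is i.i.d. and $B=\beta(X^n)$.

**Definition 2 (Random binning).** Given $R'\ge0$, let $\pi=e^{-nR'}/M$. The map $\mathcal B$ treats the sequences $x\in\mathcal X^n$ independently. It assigns $x$ to any given bin $b\in[M]$ with probability $\pi$, and discards $x$ with probability $1-\pi M$.

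Ordinary random binning is the case $R'=0$. Taking $R'>0$ corresponds to fixing a second bin index of rate $R'$, as is done in OSRB code constructions.

### B. Sampling

There are doubly exponentially many cells $E$. The next lemma controls all of them at once. It rests on Maurey's empirical method [14], which is used for a similar purpose in [15].

**Lemma 1.** Let $\nu_z$, $z\in\mathcal Z^n$, be fixed functions $\mathcal X^n\to[0,w]$, each of total mass at most one. Fix $\theta>0$ and $\epsilon\in(0,1]$, and let $\Lambda=n^3$. Suppose that $n$ exceeds a constant depending only on $R$ and the alphabets. Then, with probability at least $1-e^{-n^2}$, every convex combination $\nu$ of the $\nu_z$ and every $\mathcal G\subseteq[M]$ satisfy
$$\sum_{x:\ \mathcal B(x)\in\mathcal G,\ \nu(x)\le\theta}\nu(x)\le(1+\epsilon)\pi|\mathcal G|+\Lambda\epsilon^{-2}\big(\theta|\mathcal G|+w\big),\tag{1}$$
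$$\#\{x\text{ not discarded}:\nu(x)>\theta\}\le2\pi M\,\#\{x:\nu(x)>\theta/4\}+\Lambda w/\theta.\tag{2}$$

The proof is in Appendix A.

### C. Some useful properties of Tsallis divergence

Let $\alpha>1$ and $\bar P=p^U\times q$. Let $\mathcal A=\bigcup_j\mathcal G_j\times E_j$ be a possibly random set, built from at most $J-1$ disjoint sets $E_j$. Data processing and the joint convexity of $(s,t)\mapsto s^\alpha t^{1-\alpha}$ give
$$S_\alpha\ge\frac{(\mathbb E\,P(\mathcal A))^\alpha}{(\mathbb E\,\bar P(\mathcal A))^{\alpha-1}}.\tag{3}$$

Let $v$ be the total variation distance between the two pmfs in Definition 1. For every $\alpha>0$, $T_\alpha\to0$ implies $v\to0$. In the other direction,
$$T_\alpha\le\frac v{1-\alpha}\quad(\alpha<1),\qquad T_1\le(1+\log M)\,v\quad(\text{if }P_{Z^n}=q).\tag{4}$$
These follow from $s^\alpha t^{1-\alpha}\ge\min\{s,t\}$, and from $t\log t\le(1+\log M)[t-1]^+$ for $0\le t\le M$.

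## III. Conditional Rényi entropy under a memory constraint

Let $\alpha>1$. For a pmf $Q_{UXZ}$, write
$$\delta_Z=D(Q_Z\|p_Z),\qquad \ell=-\mathbb E_Q\log p(X|Z),$$
$$\delta_X=D(Q_{X|UZ}\|p_{X|Z}\,|\,Q_{UZ})=\ell-H_Q(X|UZ).$$
For a closed convex set $\mathcal P$ of pmfs on $\mathcal X$ containing $p_X$, define
$$F(Q)=\delta_Z+[I_Q(U;Z)-\rho]^++\alpha\delta_X+(\alpha-1)H_Q(X|U),$$
$$H^{\mathcal P}_{\alpha,\rho}=\frac1{\alpha-1}\min_{Q:\,Q_X\in\mathcal P}F(Q).$$
Let $\mathcal D\subseteq\mathcal X^n$ be the set of sequences whose type lies in $\mathcal P$. We omit the superscript when $\mathcal P$ contains all pmfs, and write $H^\circ_{\alpha,\rho}$ when $\mathcal P=\{p_X\}$. Also let
$$H_{1,\rho}=\min\{H(X|U):\ U-Z-X,\ I(U;Z)\le\rho\},$$
the rate function of [9], [10].

The functional $F$ resembles the strong converse exponent for that problem found by Takeuchi and Watanabe [16]. Property 2 below is proved by the change-of-measure method of [16], [17].

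**Lemma 2.** The following properties hold.

1. The minimum is attained with $|\mathcal U|\le|\mathcal X||\mathcal Z|+1$, and it is non-increasing in $\rho$.
2. Every partition $\mathcal E$ with at most $N_0J$ cells satisfies
$$\sum_{E\in\mathcal E}q(E)\sum_{x\in\mathcal D}p(x|E)^\alpha\le3N_0\,e^{-n(\alpha-1)H^{\mathcal P}_{\alpha,\rho}}.\tag{5}$$
3. For $\rho\ge\log|\mathcal Z|$, the entropy equals
$$H^{\mathcal P}_{\alpha,\infty}:=\frac1{\alpha-1}\min_{Q_X\in\mathcal P}\{\delta_Z+\alpha\ell-H_Q(X|Z)\}.$$
In particular, $H_{\alpha,\infty}=\tilde H_\alpha(X|Z)$ and $H^\circ_{\alpha,\infty}=H(X)-\sum_xp(x)D_\alpha(p_{Z|X=x}\|p_Z)$, where $D_\alpha$ is the Rényi divergence. These are the i.i.d. and typical-set thresholds of [2].
4. We have $H^{\mathcal P}_{\alpha,\rho}\le H_{1,\rho}\le H(X)$, and $H^{\mathcal P}_{\alpha,\rho}\to H_{1,\rho}$ as $\alpha\downarrow1$.
5. If $X$ is uniform, then $H^{\mathcal P}_{\alpha,\rho}\ge\frac{\kappa}{\alpha-1}(\log|\mathcal X|-\rho)$.

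The proof is in Appendix B.

The exponent of the second attack is
$$\begin{aligned}\Phi(Q;R,R')={}&(\alpha-1)R+\alpha R'-\delta_Z-\alpha\ell-(1-\kappa)\big[R'-H_Q(X|Z)\big]^+\\&-\kappa\Big[R'-H_Q(X|Z)+[R-\rho]^+\Big]^+ .\end{aligned}$$
Put $A^{\mathcal P}(R,R')=\max_{Q_{XZ}:\,Q_X\in\mathcal P}\Phi(Q;R,R')$, with the same conventions for superscripts. Dropping the outer positive parts gives
$$A^{\mathcal P}(R,R')\le(\alpha-1)\big(R+R'-H^{\mathcal P}_{\alpha,\infty}\big)-\kappa[R-\rho]^+.\tag{6}$$

For ordinary binning there is an explicit form. Let
$$\Gamma(s)=-\log\sum_zp(z)\Big(\sum_xp(x|z)^{\alpha/s}\Big)^s,$$
extended to $s=0$ by continuity. Then
$$A(R,0)=\min_{0\le s\le\kappa}\big\{(\alpha-1-s)R+s\rho-\Gamma(s)\big\}.\tag{7}$$
Indeed, $\Phi(Q;R,0)$ is the minimum over $s\in[0,\kappa]$ of
$$(\alpha-1-s)R+s\rho-\delta_Z-\alpha\ell+sH_Q(X|Z).$$
This is affine in $s$ and concave in $Q$, so the minimum and maximum can be exchanged. Maximizing over $Q_{X|Z}$ and then over $Q_Z$ gives (7).

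## IV. Statistics of random binning

### A. Statistics of random binning applied to i.i.d. random variables

In this subsection $R'=0$, except in Lemma 3. Define
$$K_{\alpha,\rho}=\sup_{0\le s<\kappa}\frac{\Gamma(s)-s\rho}{\alpha-1-s},\qquad R^*_{\alpha,\rho}=\min\{H_{\alpha,\rho},\,K_{\alpha,\rho}\}.$$

**Theorem 1.** Let $\alpha\in(1,\infty)$. Then
$$\lim_{n\to\infty}\frac1n\log\mathbb E_{\mathcal B}S_\alpha(\mathcal B)=\lim_{n\to\infty}\frac1n\log\min_\beta S_\alpha(\beta)=\max\big\{0,\ (\alpha-1)(R-H_{\alpha,\rho}),\ A(R,0)\big\},\tag{8}$$
where the minimum is over all maps $\beta:\mathcal X^n\to[M]$. Moreover:

1. If $R<R^*_{\alpha,\rho}$, then $\mathbb E_{\mathcal B}L_\alpha(\mathcal B)\to0$ exponentially fast.
2. Suppose that $\alpha>2$ or $(\alpha-1)\rho\ne\Gamma(\alpha-1)$. If $R>R^*_{\alpha,\rho}$, then $\min_\beta L_\alpha(\beta)\to\infty$ exponentially fast.

We state the two attacks for an arbitrary input law, so that they also apply to wiretap codes.

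**Lemma 3.** Let $\alpha>1$. Let $(B,X^n)$ have any law, and let $Z^n$ be the output of the memoryless channel $p_{Z|X}$. Fix a joint type $Q_{UXZ}$ and a real number $R'\le H_Q(X|U)$. For $u\in\mathcal T_U$, let $\mathcal L(u)\subseteq[M]$ be a list of size at most $N=e^{n(H_Q(X|U)-R')}$.

Given $(B,X^n)$ with $X^n\in\mathcal T_X$, draw $(\tilde U,\tilde Z)$ uniformly among the pairs that have joint type $Q$ with $X^n$. Put
$$\mu=\Pr[X^n\in\mathcal T_X,\ B\in\mathcal L(\tilde U)],\qquad\hat\mu=\mu\,e^{nD(Q_X\|p_X)}.$$
Then:

- (a) $S_\alpha\gtrsim\hat\mu^\alpha\,e^{n[(\alpha-1)(R+R')-F(Q)]}$.
- (b) If $U=Z$, then also $S_\alpha\gtrsim\hat\mu^\alpha\,e^{n\Phi(Q;R,R')}$.

*Proof.* Let $q_0=q(\mathcal T_Z)\le e^{-n\delta_Z}$. Given $X^n=x\in\mathcal T_X$, the pair $(x,Z^n)$ lies in $\mathcal T_{XZ}$ with a probability $\omega\gtrsim e^{-nD(Q_{Z|X}\|p_{Z|X}|Q_X)}$ that does not depend on $x$. On that event $Z^n$ has the same law as $\tilde Z$.

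*(a) Quantizing the observation.* Draw $u_1,\dots,u_k$ independently and uniformly from $\mathcal T_U$. For $(x,z)\in\mathcal T_{XZ}$, let
$$a=\Pr[(u_1,z)\in\mathcal T_{UZ}],\qquad a'=\Pr[(u_1,x,z)\in\mathcal T_{UXZ}].$$
Up to polynomial factors, these are $e^{-nI_Q(U;Z)}$ and $e^{-nI_Q(U;XZ)}$. Take $k=\min\{J-1,\lceil1/(2a)\rceil\}$, so that $(k-1)a\le1/2$.

Let $E_j$ consist of those $z$ for which $j$ is the only index with $(u_j,z)\in\mathcal T_{UZ}$. Put $\mathcal A=\bigcup_j\mathcal L(u_j)\times E_j$. The other $k-1$ draws all miss a given $z$ with probability at least $1/2$. Hence
$$\mathbb E\,P(\mathcal A)\ge ka'\omega\mu/2,\qquad \bar P(\mathcal A)\le kaq_0N/M.$$
By (3),
$$S_\alpha\ge ka\Big(\frac{a'\omega\mu}{2a}\Big)^\alpha\Big(\frac M{q_0N}\Big)^{\alpha-1}.$$
The claim follows from $ka\gtrsim e^{-n[I_Q(U;Z)-\rho]^+}$ and the identity
$$I_Q(U;X|Z)+D(Q_{Z|X}\|p_{Z|X}|Q_X)+D(Q_X\|p_X)=\delta_Z+\delta_X.$$

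*(b) Watching groups of bins.* The event $\{Z^n\in\mathcal T_Z,\ B\in\mathcal L(Z^n)\}$ has probability at least $\eta:=\omega\mu\gtrsim\hat\mu e^{-n(\delta_Z+\delta_X)}$. It suffices to prove
$$S_\alpha\gtrsim\eta^\alpha q_0^{1-\alpha}M^{\alpha-1}N^{-\alpha}\min\{1,JN/M\}^\kappa.\tag{9}$$
This gives (b) because $\delta_X+H_Q(X|Z)=\ell$ and $R'\le H_Q(X|Z)$.

If $N>M/2$, then (9) follows from (3) with $\mathcal A=[M]\times\mathcal T_Z$. Otherwise choose positive integers $k\le J-1$ and $l$ with $kl\le M/(2N)$. Draw $kl$ bins independently and uniformly, and split the draws into groups $\mathcal G_1,\dots,\mathcal G_k$ of $l$ draws each. Put $z\in\mathcal T_Z$ into $E_j$ if exactly one draw lies in $\mathcal L(z)$ and that draw belongs to group $j$. Let $\mathcal A=\bigcup_j\mathcal G_j\times E_j$.

A pair $(b,z)$ with $b\in\mathcal L(z)$ lies in $\mathcal A$ with probability at least $kl/(2M)$. A given $z$ lies in $\bigcup_jE_j$ with probability at most $klN/M$. Thus
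$$\mathbb E\,P(\mathcal A)\ge\frac{\eta kl}{2M},\qquad\mathbb E\,\bar P(\mathcal A)\le\frac lM\cdot\frac{q_0klN}M,$$
and (3) gives
$$S_\alpha\ge2^{-\alpha}\eta^\alpha q_0^{1-\alpha}M^{\alpha-1}N^{-\alpha}\cdot\frac{klN}M\,l^{1-\alpha}.$$
Take $k=\min\{J-1,\lfloor M/(2N)\rfloor\}$. Take $l=1$ if $\alpha\ge2$, and $l=\lfloor M/(2Nk)\rfloor$ if $\alpha<2$. In both cases $(klN/M)\,l^{1-\alpha}$ is at least a constant times $\min\{1,JN/M\}^\kappa$. This proves (9). ∎

*Proof of Theorem 1.* For the converse, fix any $\beta$ and let $\mathcal L(u)=\{\beta(x):(u,x)\in\mathcal T_{UX}\}$. Lemma 3 applies with $R'=0$ and $\mu=p(\mathcal T_X)$, so $\hat\mu\gtrsim1$. Approximating the optimizers of $F$ and $\Phi$ by types, and using $S_\alpha\ge1$, gives the lower bound in (8).

The upper bound is Theorem 3 below, with $\mathcal P$ the set of all pmfs and $R'=0$. That theorem also gives exponential decay when the last two entries of the maximum in (8) are negative. By (7), this is the case when $R<R^*_{\alpha,\rho}$.

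For statement 2, the case $R>H_{\alpha,\rho}$ is immediate. Suppose that $R>K_{\alpha,\rho}$. The expression in (7) is then positive for $s<\kappa$, and also for $s=\kappa$ if $\alpha>2$. If $\alpha\le2$, its value at $s=\kappa$ is $(\alpha-1)\rho-\Gamma(\alpha-1)$. This is nonnegative by continuity and nonzero by assumption. Hence $A(R,0)>0$. ∎

**Remark 1 (The blind threshold).** The quantity $\max_\varphi\mathbb E_{\mathcal B}T_\alpha$ has threshold $H_{\alpha,\rho}$. To see this, combine (5) with Lemma 3(a) for $B=X^n$ to obtain
$$\frac1n\min_\varphi\tilde H_\alpha(X^n|\varphi(Z^n))\to H_{\alpha,\rho}.$$
The one-shot bound in the proof of [2, Theorem 1] gives $\mathbb E_{\mathcal B}T_\alpha\to0$ whenever $\tilde H_\alpha(X^n|\varphi(Z^n))-\log M\to\infty$; see also [6]. Conversely, binning cannot increase $\tilde H_\alpha$.

**Corollary 1.**

1. If $1<\alpha\le2$ and $(\alpha-1)\rho<\Gamma(\alpha-1)$, the informed and blind thresholds are equal. This includes $\rho=0$ whenever $H(X|Z)>0$.
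2. Let $X$ be a uniform bit and let $Z$ be its output through a binary symmetric channel with crossover probability $\lambda$. Fix $\alpha>1$ and $\rho<\log2$, with $\rho>0$ or $\alpha>2$. As $\lambda\to0$, the informed threshold tends to zero, while the blind threshold stays at least $\kappa(\log2-\rho)/(\alpha-1)$.

*Proof.* In the first case $K_{\alpha,\rho}=\infty$. In the second, $\Gamma(s)\le g:=-\alpha\log(1-\lambda)$. Hence $K_{\alpha,\rho}\le g/(\alpha-2)$ if $\alpha>2$. If $(\alpha-1)\rho>g$, then $K_{\alpha,\rho}\le g/(\alpha-1)$ and $\rho$ is not the excluded value. The bound on the blind threshold is property 5 of Lemma 2. ∎

This separation does not occur at orders up to one.

**Theorem 2.** Let $\alpha\in(0,1]$ and $H(X|Z)>0$. If $R<H_{1,\rho}$, then $\mathbb E_{\mathcal B}L_\alpha(\mathcal B)\to0$. If $R>H_{1,\rho}$, then $\liminf_n\min_\beta L_\alpha(\beta)>0$.

*Proof.* If $R<H_{1,\rho}$, property 4 gives $\gamma>1$ with $R<H_{\gamma,\rho}$. Lemma 4 below then shows that the largest total variation distance has exponentially small expectation. Now apply (4).

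For the converse, the coding theorem of [9], [10] provides maps $\varphi$ with $H(X^n|\varphi(Z^n))\le nH_{1,\rho}+o(n)$. Here we use the continuity of the convex function $H_{1,\rho}$ at $\rho>0$; at $\rho=0$ a constant map suffices. If $R>H_{1,\rho}$, then $T_1$ grows linearly in $n$ for every $\beta$. By (4), $v$ stays bounded away from zero, and so does $T_\alpha$. ∎

**Remark 2.** Under $D_\infty$, the threshold $-\log\max_{x,z}p(x|z)$ of [2, Theorem 3] is unchanged for every $\rho\ge0$. The eavesdropper stores whether $Z^n=(z^*,\dots,z^*)$, where $z^*$ attains the maximum.

### B. Statistics of random binning for specific-type sequences

We now prove the direct part. We allow a restricted set $\mathcal D$ and a rate $R'\ge0$, both of which are needed in Section V. For a cell $E$, define the normalized bin load
$$t_b(E)=\frac1\pi\sum_{x\in\mathcal D:\ \mathcal B(x)=b}p(x|E).$$
In this subsection, $\max_{\mathcal E}$ ranges over partitions with at most $J$ cells and over their refinements by the type of $z$. All such partitions have at most $N_0J$ cells.

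**Lemma 4.** Suppose that $R'<H(X|Z)$, and that $R+R'<H^{\mathcal P}_{\gamma,\rho}$ for some $\gamma>1$. Then
$$\mathbb E_{\mathcal B}\max_{\mathcal E}\sum_{E\in\mathcal E}\frac{q(E)}M\sum_b[t_b(E)-1]^+\to0$$
exponentially fast.

The proof is in Appendix C.

**Theorem 3.** Let $\alpha\in(1,\infty)$. Assume that $R'=0$ or that $R+R'<\min_{Q_X\in\mathcal P}H_Q(X)$. Put
$$\Xi=\max_{\mathcal E}\sum_{E\in\mathcal E}\frac{q(E)}M\sum_b\big[t_b(E)^\alpha-1\big]^+,$$
$$\Psi=\max\big\{(\alpha-1)(R+R'-H^{\mathcal P}_{\alpha,\rho}),\ A^{\mathcal P}(R,R')\big\}.$$
Then $\mathbb E_{\mathcal B}\,\Xi\lesssim1+e^{n\Psi}$. If $\Psi<0$, then $\mathbb E_{\mathcal B}\,\Xi\to0$ exponentially fast.

For ordinary binning of an i.i.d. source we have $S_\alpha\le1+\Xi$, which is how the theorem was used above.

*Proof.* The function $[t^\alpha-1]^+$ is convex, so refining a partition cannot decrease the sum. We may therefore assume that each cell lies in one type class.

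*Step 1: small loads.* If $t\le8N_0$, then $[t^\alpha-1]^+\le\alpha(8N_0)^{\alpha-1}[t-1]^+$. The terms with $t_b(E)\le8N_0$ therefore contribute at most a polynomial.

If $\Psi<0$, their expected contribution is exponentially small by Lemma 4. To check its hypothesis, suppose that $d=R'-H(X|Z)\ge0$. Then
$$\Phi(p;R,R')=(\alpha-1)(R+d)-\kappa[R-\rho]^+\ge0,$$
which contradicts $\Psi<0$.

It remains to bound the contribution of the loads above $8N_0$ by a polynomial times $e^{n\Psi}$.

*Step 2: one type and one level.* For a joint type $Q_{XZ}$ with $Q_X\in\mathcal P$, let
$$\nu_z(x)=p(x|z)\,\mathbf 1\{(x,z)\in\mathcal T_{XZ}\}.$$
Its nonzero values equal $w=e^{-n\ell}$. Put
$$\nu_E=\sum_zq(z|E)\nu_z,\qquad y_b(E)=\sum_{x:\,\mathcal B(x)=b}\nu_E(x).$$
Then $\pi t_b(E)$ is the sum of $y_b(E)$ over at most $N_0$ types. If $t_b(E)>8N_0$, the largest summand $y$ satisfies $y>8\pi$ and $t_b(E)\le N_0y/\pi$.

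There are $O(n)$ levels $\tau=2^i\cdot8\pi<1$, $i\ge0$. It is therefore enough to bound, for each type and level,
$$\frac{\tau^\alpha}{M\pi^\alpha}\sum_Eq(E)|\mathcal G_E|,\qquad\text{where }\mathcal G_E=\{b:\tau<y_b(E)\le2\tau\}.\tag{10}$$

We work on the event that Lemma 1 holds for all these types and levels, with $\epsilon=1$ and $\theta=\tau/(4\Lambda)$. We also require that every bin contain at most $2\pi|\mathcal T_X|+\Lambda$ members of each class $\mathcal T_X$. By Lemma 1 and the Chernoff bound (14), the complementary event has probability $\lesssim e^{-n^2}$. Its contribution is negligible because $\Xi\le\pi^{-\alpha}$.

*Step 3: counting overloaded bins.* Let $k_E=\#\{x:\nu_E(x)>\theta/4\}$. Let $\mathcal G'\subseteq\mathcal G_E$ consist of the bins containing no $x$ with $\nu_E(x)>\theta$. By (1),
$$\tau|\mathcal G'|\le2\pi|\mathcal G'|+\tfrac\tau4|\mathcal G'|+\Lambda w.$$
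Since $\tau\ge8\pi$, this gives $|\mathcal G'|\le2\Lambda w/\tau$. The other bins of $\mathcal G_E$ are counted by (2). Altogether,
$$|\mathcal G_E|\le2\pi Mk_E+6\Lambda^2w/\tau.\tag{11}$$

Call $E$ *ordinary* if $|\mathcal G_E|\le4\pi Mk_E$, and *adapted* otherwise. We have $\tau^\alpha k_E\lesssim\sum_{x\in\mathcal D}p(x|E)^\alpha$. By (5), the ordinary cells contribute
$$\lesssim\pi^{1-\alpha}e^{-n(\alpha-1)H^{\mathcal P}_{\alpha,\rho}}\lesssim e^{n\Psi}$$
to (10).

*Step 4: adapted cells.* Suppose that adapted cells exist. They lie in $\mathcal T_Z$, and (11) gives $1\le|\mathcal G_E|\lesssim w/\tau$ for each of them. In particular, $\tau\lesssim w$.

We claim that $\pi|\mathcal T_X|>1$. Otherwise, for large $n$, the hypothesis of the theorem forces $R'=0$, so that $\pi M=1$. Each bin then contains at most $3\Lambda$ members of $\mathcal T_X$. Hence each bin of $\mathcal G_E$ contains an $x$ with $\nu_E(x)>\tau/(3\Lambda)>\theta$. This gives $|\mathcal G_E|\le k_E$, so every cell is ordinary, a contradiction.

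Thus every bin contains a fraction $\lesssim\pi$ of $\mathcal T_X$. Put $q_0=q(\mathcal T_Z)$ and $N=|\mathcal T_{XZ}|/|\mathcal T_Z|$. By symmetry, the members of $\mathcal T_X$ carry equal shares of $p(\mathcal T_{XZ})=q_0Nw$. Therefore
$$\sum_Eq(E)\,y_b(E)\lesssim\pi q_0Nw\qquad\text{for every }b.\tag{12}$$

We bound $Y=\tau\sum_{E\text{ adapted}}q(E)|\mathcal G_E|$ in three ways.

- Since $\tau|\mathcal G_E|\lesssim w$ and the cells lie in $\mathcal T_Z$, we have $Y\lesssim wq_0$.
- Summing (12) over $b$ gives $Y\lesssim wq_0\,M\pi N$.
- Applying (12) to one bin of $\mathcal G_E$ gives $q(E)\lesssim\pi q_0Nw/\tau$. There are at most $N_0J$ cells, so $Y\lesssim wq_0\,J\pi Nw/\tau$.

Let $c=\min\{1,M\pi N\}$. Using $\tau\lesssim w$, we obtain both $Y\lesssim wq_0c$ and $Y\lesssim wq_0\min\{c,J\pi N\}\,w/\tau$. Take their geometric mean with weights $1-\kappa$ and $\kappa$. Since $\kappa\le\alpha-1$ and $\tau\lesssim w$, the adapted cells contribute
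$$\frac{\tau^{\alpha-1}Y}{M\pi^\alpha}\lesssim\frac{q_0w^\alpha}{M\pi^\alpha}\,c^{1-\kappa}\min\{c,J\pi N\}^\kappa\lesssim e^{n\Phi(Q;R,R')}\le e^{n\Psi}$$
to (10). The second inequality uses $q_0\le e^{-n\delta_Z}$ and $N\le e^{nH_Q(X|Z)}$. ∎

## V. Applications

Consider a wiretap channel $p_{YZ|X}$ and an input pmf $p_X$, with $p_X$ and the induced $p_Z$ positive. A code sends a uniform message $B\in[M]$ through an arbitrary stochastic encoder. We call $R$ *achievable* if there are codes with vanishing error probability and $L_\alpha\to0$. As in [2], [4], the reference output is the i.i.d. law $q$. The eavesdropper chooses $\varphi$ after seeing the code.

**Theorem 4.** Let $\alpha\in(1,\infty)$. The rate $R$ is achievable if
$$R+H(X|Y)<H^\circ_{\alpha,\rho}\qquad\text{and}\qquad A^\circ\big(R,H(X|Y)\big)<0.\tag{13}$$

Conversely, suppose that $p_X$ is the only input pmf that induces $p_Z$, and that $R$ is achievable. Then every $Q$ with $Q_X=p_X$ satisfies the following.

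- If $p_{Y|X}$ is less noisy than $Q_{U|X}$, then $(\alpha-1)(R+H(X|Y))\le F(Q)$.
- If $p_{Y|X}$ is less noisy than $Q_{Z|X}$, then $\Phi(Q;R,H(X|Y))\le0$.

So under this uniqueness assumption, (13) with weak inequalities is also necessary whenever the optimizers meet the less noisy conditions. They always do when $Y=X$.

*Proof.* **Achievability.** By compactness, (13) remains true when $H(X|Y)$ is replaced by a slightly larger $R'$, and $\{p_X\}$ by a small closed ball $\mathcal P$ around it. By property 4 we have $R+R'<H(X)$. For a small enough ball, Theorem 3 therefore applies, and $\max_{x\in\mathcal D}p(x)/\pi$ is exponentially small.

To send $b$, draw $X^n$ from $p$ conditioned on $\mathcal D\cap\mathcal B^{-1}(b)$. The normalizer $t_b(\mathcal Z^n)$ is a sum of independent, exponentially small terms, with mean $p(\mathcal D)\to1$. The Chernoff and union bounds give $\min_bt_b(\mathcal Z^n)\ge1-o(1)$ with probability tending to one. Since
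$$\frac{P(E|b)}{q(E)}=\frac{t_b(E)}{t_b(\mathcal Z^n)},$$
on this event we have $S_\alpha\le(1+o(1))(1+\Xi)$.

Fix $r\in(H(X|Y),R')$. The receiver looks for the unique undiscarded $x$ with $p(x|Y^n)\ge e^{-nr}$. If each undiscarded $x\in\mathcal D$ is given weight $p(x)/(\pi M)$, the weighted error probability has expectation at most
$$\Pr\big[p(X^n|Y^n)<e^{-nr}\big]+e^{n(r-R')}\to0,$$
where the probability is under the i.i.d. law. The true error probability is larger by a factor of at most $1/\min_bt_b(\mathcal Z^n)$. Markov's inequality now gives binnings for which both the error and $L_\alpha$ vanish.

**Converse.** The eavesdropper can store whether the type of $Z^n$ is within $n^{-1/3}$ of $p_Z$. Since $L_\alpha\to0$, this event has probability tending to one under the code. By the uniqueness assumption, the type of $X^n$ converges to $p_X$ in probability. Hence there are types $P_n\to p_X$, each of probability $\gtrsim1$, conditionally on which the error probability vanishes.

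Condition on the type $P_n$, and generate $(U^n,\hat Z^n)$ from $X^n$ through the memoryless channel $Q_{UZ|X}$. For a less noisy pair, the Csiszár–Körner converse [18] gives
$$I(B;Y^n)-I(B;U^n)\le n\big[I(X;Y)-I(X;U)\big],$$
where the right side is evaluated at the average input $P_n$. With Fano's inequality, this yields
$$H(B|U^n)\le n\sigma+o(n),\qquad\sigma=H_Q(X|U)-H(X|Y)\ge0.$$

For $\epsilon>0$, let $\mathcal L(u)=\{b:\Pr[b|u]\ge e^{-n(\sigma+\epsilon)}\}$. These lists have size at most $e^{n(\sigma+\epsilon)}$. By Markov's inequality, $\Pr[B\in\mathcal L(U^n)]$ is bounded away from zero. The joint type of $(U^n,X^n,\hat Z^n)$ converges to $Q$ in probability. So there are joint types $Q_n\to Q$ that occur together with $B\in\mathcal L(U^n)$ with probability $\gtrsim1$.

Given $(B,X^n)$ and the joint type, $(U^n,\hat Z^n)$ is uniform on its conditional type class. Lemma 3 therefore applies to the original code with $\hat\mu\gtrsim1$ and $R'\to H(X|Y)-\epsilon$. Since $S_\alpha\to1$, the limiting exponent in part (a) is nonpositive, and so is the one in part (b) when $U=Z$. Let $\epsilon\to0$. ∎

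**Remark 3.** By (6) and Lemma 2, the conditions (13) hold for every rate below
$$R_0=I(X;Y)-\sum_xp(x)D_\alpha(p_{Z|X=x}\|p_Z),$$
which is the deterministic-encoder rate of [2]. For $\rho\ge\log|\mathcal Z|$ they reduce to $R<R_0$.

Write $h$ and $h_\alpha$ for the binary Shannon and Rényi entropies.

**Corollary 2.** Let $\rho=0$, and let $p_X$ be uniform. Let the eavesdropper's channel and the main channel be binary symmetric, with crossover probabilities $\lambda\in(0,1/2)$ and
$$\lambda'\le\lambda_\alpha:=\frac{\lambda^\alpha}{\lambda^\alpha+(1-\lambda)^\alpha},$$
respectively. The supremum of the achievable rates is
$$\begin{cases}\log2-h(\lambda'),&\text{if }1<\alpha\le2,\\[1mm]\dfrac{\alpha-1}{\alpha-2}\big(h_\alpha(\lambda)-h(\lambda')\big),&\text{if }\alpha>2\text{ and }h_\alpha(\lambda)\le\dfrac{(\alpha-2)\log2}{(\alpha-1)^2}.\end{cases}$$

*Proof.* Here $R_0=h_\alpha(\lambda)-h(\lambda')$, which is positive because $h_\alpha(\lambda)>h(\lambda_\alpha)$. By (6) and property 5,
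$$A^\circ(R,h(\lambda'))\le(\alpha-1-\kappa)R-(\alpha-1)R_0,\qquad H^\circ_{\alpha,0}\ge\frac{\kappa\log2}{\alpha-1}.$$
Thus (13) holds below the stated rates.

The first rate is the capacity of the main channel, so it cannot be exceeded. For the second, take $Q_{Z|X}$ binary symmetric with crossover probability $\lambda_\alpha$. This channel is a degraded version of the main channel, and it satisfies $\delta_Z=0$ and $\alpha\ell-H_Q(X|Z)=(\alpha-1)h_\alpha(\lambda)$. If $R>\frac{\alpha-1}{\alpha-2}R_0$, then $R>h(\lambda_\alpha)-h(\lambda')$, and hence
$$\Phi(Q;R,h(\lambda'))=(\alpha-2)R-(\alpha-1)R_0>0.$$
Theorem 4 excludes such rates. ∎

## VI. Conclusion

For finite i.i.d. sources, we determined the growth exponent of the Tsallis leakage of order $\alpha>1$ to an eavesdropper who knows the binning and has limited memory. Random binning attains the best exponent. The eavesdropper's best attack is either to quantize her observation or to watch selected groups of bins. In the second attack, single bins suffice for $\alpha\ge2$, while larger groups can do better for $\alpha<2$.

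Two cases remain open. At the memory rate $(\alpha-1)\rho=\Gamma(\alpha-1)$ with $\alpha\le2$, the exponent is zero for $K_{\alpha,\rho}<R<H_{\alpha,\rho}$, and our bounds do not decide whether the leakage vanishes there. For the wiretap channel, we have no matching converse in general when the less noisy conditions fail.

## Appendix

### A. Proof of Lemma 1

Let $Y$ be a sum of independent variables with values in $[0,c]$, and let $0<\delta\le1$. Since $e^\delta-1\le\delta(1+\delta)$, the Chernoff bound gives
$$\Pr\big[Y\ge(1+\delta)\mathbb EY+c\xi/\delta\big]\le e^{-\xi}.\tag{14}$$

Given a convex combination $\nu$, draw $z_1,\dots,z_m$ independently according to its weights, and put $\hat\nu=\frac1m\sum_i\nu_{z_i}$. As $\nu$ varies, at most $|\mathcal Z|^{nm}$ functions $\hat\nu$ can arise. This collection does not depend on the binning.

*Proof of (1).* Assume $\mathcal G\neq\emptyset$. Take $m=\lceil w/\theta\rceil$, $\delta=\epsilon/4$ and $c=\theta/\delta$. If $\nu(x)\le\theta$, then
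$$\mathbb E\,\hat\nu(x)^2\le\nu(x)^2+w\nu(x)/m\le2\theta\nu(x).$$
Since $\min\{y,c\}\ge y-y^2/(4c)$, we get $\mathbb E\min\{\hat\nu(x),c\}\ge(1-\delta)\nu(x)$. Consequently, for any binning, $\nu$ and $\mathcal G$, there is a sample for which $1-\delta$ times the left side of (1) is at most
$$\sum_{x:\,\mathcal B(x)\in\mathcal G}\min\{\hat\nu(x),c\}.$$

For fixed $\hat\nu$ and $\mathcal G$, this sum has mean at most $\pi|\mathcal G|$ over the binning. Apply (14) with
$$\xi=mn\log|\mathcal Z|+|\mathcal G|\log(2M)+n^2+1.$$
The total failure probability over all $\hat\nu$ and all nonempty $\mathcal G$ is at most $e^{-n^2-1}$. Finally, $(1+\delta)/(1-\delta)\le1+\epsilon$ and $\theta\xi=O(n^2)(w+\theta|\mathcal G|)$. This proves (1).

*Proof of (2).* The claim is trivial if $\theta\ge w$. Otherwise take $m=\lceil(12\log|\mathcal X|+1)nw/\theta\rceil$. By the multiplicative Chernoff bounds, each of the following events has probability at most $e^{-m\theta/(12w)}$:

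- $\hat\nu(x)\le\theta/2$, for a given $x$ with $\nu(x)>\theta$;
- $\hat\nu(x)>\theta/2$, for a given $x$ with $\nu(x)\le\theta/4$.

A union bound over $x$ shows that some sample satisfies
$$\{\nu>\theta\}\subseteq\{\hat\nu>\theta/2\}\subseteq\{\nu>\theta/4\}.$$
For each fixed $\hat\nu$, apply (14) to the number of undiscarded members of the middle set, with $c=\delta=1$ and
$$\xi=mn\log|\mathcal Z|+n^2+1=O(n^2w/\theta).$$
The total failure probability is again at most $e^{-n^2-1}$. ∎

### B. Proof of Lemma 2

**1.** By the support lemma [13], $|\mathcal X||\mathcal Z|+1$ letters suffice to preserve $Q_{XZ}$, $H_Q(Z|U)$ and $(\alpha-1)H_Q(X|U)-\alpha H_Q(X|UZ)$. These determine $F$. The minimum is attained by compactness, and monotonicity in $\rho$ is clear.

**2.** Let $W$ be the index of the cell containing $Z^n$, and let $\Sigma$ be the left side of (5), which we may assume positive. Define a law of $(W,X^n,Z^n)$ by
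$$\tilde Q(j,x,z)=\Sigma^{-1}\,\mathbf 1\{x\in\mathcal D\}\,p(j)\,p(x|j)^\alpha\,p(z|j,x).$$
Put $d_Z=D(\tilde Q_{Z^n}\|q)$ and $d_X=D(\tilde Q_{X^n|Z^n}\|p_{X^n|Z^n}|\tilde Q_{Z^n})$. Entropies below are under $\tilde Q$. Direct substitution gives
$$-\log\Sigma=D(\tilde Q_W\|p_W)+\alpha D(\tilde Q_{X^nZ^n|W}\|p_{X^nZ^n|W}|\tilde Q_W)+(\alpha-1)H(X^n|W).$$
Since $W$ is a function of $Z^n$ and $\alpha>1$, the chain rule yields
$$-\log\Sigma\ge d_Z+\alpha d_X+(\alpha-1)H(X^n|W).\tag{15}$$

Let $T$ be uniform on $[n]$ and independent of the rest. Let $Q$ be the law of $U=(T,W,X^{T-1},Z^{T-1})$, $X=X_T$ and $Z=Z_T$. Convexity of $\mathcal P$ gives $Q_X\in\mathcal P$. Because conditioning reduces entropy,
$$d_Z\ge n\delta_Z,\qquad d_X\ge n\delta_X,\qquad H(X^n|W)\ge nH_Q(X|U).$$
The chain rule also gives
$$H(W)+d_Z+d_X=\mathbb E\log\frac{\tilde Q(X^n,Z^n|W)}{p(X^n,Z^n)}=n\big(I_Q(U;Z)+\delta_Z+\delta_X\big).$$
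As $H(W)\le n\rho+\log(3N_0)$, these relations imply
$$d_Z+d_X\ge n\big(\delta_Z+\delta_X+[I_Q(U;Z)-\rho]^+\big)-\log(3N_0).$$
Substituting into (15) gives $-\log\Sigma\ge nF(Q)-\log(3N_0)$, which proves (5).

**3.** The positive part in $F$ vanishes, and
$$\alpha\delta_X+(\alpha-1)H_Q(X|U)\ge\alpha\ell-H_Q(X|UZ)\ge\alpha\ell-H_Q(X|Z),$$
with equality for $U=Z$. The resulting objective is
$$\mathbb E_Q\log\frac{Q(X,Z)}{p(Z)\,p(X|Z)^\alpha}.$$
Minimizing it over all $Q_{XZ}$, or over $Q_{Z|X}$ with $Q_X=p_X$, gives the two formulas.

**4.** Taking $Q=p_{XZ}Q_{U|Z}$ with $I(U;Z)\le\rho$ gives the upper bound. A minimizer therefore satisfies
$$\delta_Z+[I_Q(U;Z)-\rho]^++\delta_X\le(\alpha-1)H(X).$$
As $\alpha\downarrow1$, every limit point of minimizers is feasible for $H_{1,\rho}$. Since $H^{\mathcal P}_{\alpha,\rho}\ge H_Q(X|U)$ at a minimizer, the limit follows.

**5.** We have $F(Q)\ge\kappa\big(\delta_Z+I_Q(U;Z)+\delta_X+H_Q(X|U)-\rho\big)$. The first three terms sum to $D(Q_{XZ|U}\|p_{XZ}|Q_U)$. For uniform $X$, this is at least $\log|\mathcal X|-H_Q(X|U)$. ∎

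### C. Proof of Lemma 4

Choose $r\in(R',H(X|Z))$ and $r'\in(R+R',H^{\mathcal P}_{\gamma,\rho})$. Put $w=e^{-nr}$ and $\theta=e^{-nr'}$. Then $w/(\pi M)$ and $\theta/\pi$ are exponentially small. Let
$$\nu_z(x)=p(x|z)\,\mathbf 1\{x\in\mathcal D,\ p(x|z)\le w\},\qquad\nu_E=\sum_zq(z|E)\nu_z.$$
Apply Lemma 1 at the $O(n)$ levels $\theta_i=2^i\theta<1$, with $\epsilon=e^{-n\delta}$ for a small $\delta>0$. The failure event is negligible because $t_b(E)\le1/\pi$.

For a cell $E$, let $\mathcal G=\{b:t_b(E)>1\}$. Then
$$\frac1M\sum_b[t_b(E)-1]^+=\frac1{\pi M}\Big(\sum_{x\in\mathcal D:\ \mathcal B(x)\in\mathcal G}p(x|E)-\pi|\mathcal G|\Big).$$
We split the right side into three parts and average over the cells with weights $q(E)$.

*Pairs with $p(x|z)>w$.* Their total contribution is at most
$$\frac1{\pi M}\Pr\big[p(X^n|Z^n)>w,\ X^n\text{ not discarded}\,\big|\,\mathcal B\big].$$
This bound does not depend on the partition. Its expectation is $\Pr[p(X^n|Z^n)>w]$, which is exponentially small since $r<H(X|Z)$.

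*Atoms with $\nu_E(x)\le\theta$, together with the term $-\pi|\mathcal G|$.* By (1), these contribute at most
$$\epsilon+\Lambda\epsilon^{-2}\Big(\frac\theta\pi+\frac w{\pi M}\Big).$$
This is exponentially small when $\delta$ is small enough.

*Atoms with $\nu_E(x)>\theta$.* Multiply (2) at level $\theta_i$ by $2\theta_i$ and sum over $i$. The contribution of the cell is then
$$\lesssim\sum_{x:\,\nu_E(x)>\theta/4}\nu_E(x)+\frac w{\pi M}\lesssim\theta^{1-\gamma}\sum_{x\in\mathcal D}p(x|E)^\gamma+\frac w{\pi M}.$$
By (5) at order $\gamma$, its average over the cells is
$$\lesssim e^{-n(\gamma-1)(H^{\mathcal P}_{\gamma,\rho}-r')}+\frac w{\pi M},$$
uniformly in the partition. This is exponentially small as well. ∎
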